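# Deterministic policy gradient in nonsmooth Lipschitz Markov Decision Processes: a sample complexity independent of the number of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** In a contractive Lipschitz Markov Decision Process, the expected return of a deterministic policy is Lipschitz in the policy parameters but need not be differentiable. We show that it can still be locally optimized from ordinary trajectories, at a sample cost independent of the number of parameters and of the state space. We assume bounded rewards, a policy with bounded parameter Jacobian, and action values that are Lipschitz in the action, as the usual contraction condition guarantees. With high probability, our algorithm improves the return at every accepted update and stops at a $(\delta,\epsilon)$-stationary point in the sense of Goldstein. Up to factors polynomial in the action dimension, the horizon and the problem constants, it uses $\tilde O(\delta^{-3}\epsilon^{-5})$ episodes for linear policies and $\tilde O(\delta^{-3}\epsilon^{-9})$ for general differentiable policies. For a fixed discount factor and polylogarithmic action dimension, the first rate is minimax optimal up to logarithms. We also give an example in which the gradient flow of a Gaussian policy with small variance is trapped near every initial parameter.

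**Keywords** Reinforcement learning · Lipschitz continuity · Deterministic policy gradient · Nonsmooth optimization · Sample complexity

## 1 Introduction

Policy-gradient methods can train very large controllers because their sample cost need not grow with the number of parameters. Pirotta et al. (2015) studied them in Lipschitz Markov Decision Processes (MDPs), a class that allows deterministic dynamics, saturations and absolute-value costs. Under a contraction condition, they proved that the expected return and its gradient are Lipschitz, and they derived updates with guaranteed improvement. Their result on the gradient needs a stochastic policy with a bounded, Lipschitz score, and it deteriorates as the exploration noise vanishes. For the deterministic controller that one often wants to deploy, only the continuity of the return survives. We ask whether such a controller can be optimized with the same independence from dimension.

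The theory for stochastic policies has since been developed much further (Papini et al. 2022; Paczolay et al. 2026; Cesani et al. 2026). For deterministic policies, the gradient theorem of Silver et al. (2014) and the analyses of Vemula et al. (2019), Kumar et al. (2020) and Xiong et al. (2022) need a smooth model or smooth action values. Montenegro et al. (2024) obtain global guarantees from gradient domination and regular transition densities. They observe that Kantorovich continuity comes with no corresponding smoothness condition. Na and Lee (2026) avoid action derivatives by Gaussian smoothing, which changes the objective.

Without smoothness, the standard local goal is $(\delta,\epsilon)$-stationarity: no direction has slope above $\epsilon$ throughout a ball of radius $\delta$ (Goldstein 1977; Zhang et al. 2020). It can be reached with $O(\delta^{-1}\epsilon^{-3})$ stochastic gradients (Cutkosky et al. 2023), but trajectories of a deterministic policy do not supply gradients. Methods based on function values pay polynomially in the number $d$ of parameters (Lin et al. 2022; Guo et al. 2023). Kornowski and Shamir (2024) obtain $O(d\,\delta^{-1}\epsilon^{-3})$ when pairs of evaluations share their randomness. With independent episodes, a one-point estimator in the method of Cutkosky et al. gives $O(d^2\delta^{-3}\epsilon^{-3})$.

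In this paper we remove the dependence on $d$, assuming bounded rewards, a bounded policy Jacobian and Lipschitz action values (Sect. 2). We first show that neither Gaussian action noise nor reward-only search in a bounded region achieves this (Sect. 3). We then prove that the Jacobians at $O(\epsilon^{-2})$ visited states span a subspace in which it suffices to explore (Sect. 4). This leads to an algorithm with guaranteed improvement, which uses $\tilde O(\delta^{-3}\epsilon^{-5})$ episodes for linear policies and $\tilde O(\delta^{-3}\epsilon^{-9})$ for differentiable policies of arbitrary curvature (Sect. 5). These bounds are polynomial in the action dimension and the horizon. Finally, we prove that $\tilde\Omega(\delta^{-3}\epsilon^{-5})$ samples are necessary to find a stationary linear policy no worse than the initial one, already with polylogarithmic action dimension (Sect. 6). To our knowledge, both the upper bounds and the lower bound are new.

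Several tools come from earlier work. We use the sphere estimator of Flaxman et al. (2005), and we choose the step by online learning, as Cutkosky et al. (2023) do. Perturbations in adaptive subspaces were proposed by Maheswaranathan et al. (2019) and Choromanski et al. (2019), who build them from gradient estimates. Integrating out parameter noise that the actions do not reveal appears in van Hoof et al. (2017). The lower bound combines a hidden cone, similar to that of Kornowski and Shamir (2022), with sequentially revealed random directions, as in Carmon et al. (2020).

## 2 Preliminaries

### 2.1 Markov Decision Process

We consider an MDP with a Polish state space, action space $\mathbb R^{d_A}$, transition kernel $\mathcal P$, discount factor $\gamma\in[0,1)$ and a fixed initial distribution. Rewards lie in $[-R,R]$ and have mean $\mathcal R(s,a)$. Write
$$H=\frac1{1-\gamma},\qquad B=RH.$$
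Vector norms are Euclidean, matrix norms are operator norms, and all maps are measurable.

A parameter $\theta\in\mathbb R^d$ defines a deterministic policy $\pi^\theta$. Its expected discounted return is $J(\theta)$, its action-value function is $Q^\theta$, and its normalized discounted state distribution is $\rho^\theta$.

An *episode* runs a policy from the initial distribution at times $0,\dots,\tau$, where $\tau$ is drawn independently with $\Pr(\tau=t)=(1-\gamma)\gamma^t$. Its expected length is $H$. Its last state $s_\tau$ has law $\rho^\theta$, and its last reward gives an estimate $G=Hr_\tau$ with
$$\mathbb E\,G=J(\theta),\qquad |G|\le B.$$
The learner cannot reset to a chosen state or reuse the randomness of the environment.

### 2.2 Policy space

**Assumption 1** (Lipschitz policies) For every $s$, the known map $\theta\mapsto\pi^\theta(s)$ is differentiable, and its Jacobian $\Phi^\theta(s)\in\mathbb R^{d_A\times d}$ satisfies $\|\Phi^\theta(s)\|\le L_\Phi$.

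No modulus of continuity is required of the Jacobian. The policy space is *linear* if $\pi^\theta(s)=\Phi(s)\theta$.

Fix $\delta,\epsilon>0$ and an initial parameter $\theta_0$, and let $\Delta$ be a known upper bound on $\sup J-J(\theta_0)$. One may always take $\Delta=2B$.

**Definition 1** Suppose that $J$ is Lipschitz on the open ball of radius $\delta$ around $\theta$. The point $\theta$ is *$(\delta,\epsilon)$-stationary* if the closed convex hull of the gradients of $J$ at its differentiability points in this ball contains a vector of norm at most $\epsilon$.

By separation, $\theta$ is not stationary exactly when there are a unit vector $v$ and a number $\epsilon'>\epsilon$ such that
$$\langle\nabla J(x),v\rangle\ge\epsilon'\quad\text{whenever }\|x-\theta\|<\delta\text{ and }\nabla J(x)\text{ exists.}\tag{1}$$

### 2.3 Lipschitz MDP

We need regularity only near the parameters that can be reached by improving. Let
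$$\Theta_0=\{\theta: J(\theta)\ge J(\theta_0)+\tfrac\epsilon8\|\theta-\theta_0\|\},$$
and let $\Omega$ be the open $\delta$-neighborhood of this bounded set.

**Assumption 2** (Lipschitz action values) For every $\theta\in\Omega$ and every $s$, the function $Q^\theta(s,\cdot)$ is $L_Q$-Lipschitz.

An MDP is *Lipschitz* if $\mathcal R$ is $L_{\mathcal R}$-Lipschitz and $\mathcal P$ is $L_{\mathcal P}$-Lipschitz into the Kantorovich metric, both with respect to the sum of the state and action distances. Suppose that $\pi^\theta$ is $L_{\pi^\theta}$-Lipschitz in the state and that the contraction condition
$$\gamma L_{\mathcal P}(1+L_{\pi^\theta})\le\kappa<1\tag{2}$$
holds on $\Omega$. Then Assumption 2 holds with $L_Q=L_{\mathcal R}/(1-\kappa)$ (Rachelson and Lagoudakis 2010; Pirotta et al. 2015, Lemma 1). We set
$$L=HL_QL_\Phi,$$
which corresponds to the Lipschitz constant of the return in Theorem 1 of Pirotta et al. (2015).

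## 3 Limits of action and parameter perturbations

The usual way to learn a deterministic policy is to add independent $\mathcal N(0,\sigma^2I)$ noise to its actions and ascend the resulting return $J_\sigma$. In a Lipschitz MDP, the stationary points of $J_\sigma$ may say nothing about those of $J$. The two propositions of this section are proved in the Appendices.

**Proposition 1** *There is a Lipschitz MDP with bounded rewards and a one-parameter linear policy satisfying (2), such that $J(\theta)=2\sin\theta$ and the following holds. For every $0<\sigma\le1/4$, the derivative $J_\sigma'$ takes both signs in every interval of length $101\sigma$. In particular, the gradient flow of $J_\sigma$ never moves more than $101\sigma$ from its starting point.*

The alternative is to perturb the parameters and look only at the rewards. In a bounded region, this has a cost that grows with $d$.

**Proposition 2** *Let $\delta\le1/4$ and $\epsilon<1/4$. For each $d$ there is a family of Lipschitz MDPs with a linear policy, $d_A=R=L_\Phi=1$ and $L_Q=1/4$, with the following property. Suppose that an algorithm executes and returns only parameters in the unit ball, and observes $N$ rewards but no states or actions. On some member of the family, it returns a $(\delta,\epsilon)$-stationary point with probability at most $16/d+\sqrt{N/(24d)}$.*

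We will therefore perturb the parameters, but let the visited states choose the directions.

## 4 Policy gradient on a subspace

The first lemma says that a direction affects the return only if it changes the actions at visited states.

**Lemma 1** *Under Assumptions 1 and 2, for $x,x'\in\Omega$,*
$$|J(x')-J(x)|\le HL_Q\,\mathbb E_{s\sim\rho^x}\|\pi^{x'}(s)-\pi^x(s)\|.\tag{3}$$
*Hence $J$ is $L$-Lipschitz on $\Omega$. At each differentiability point $x\in\Omega$ and for every $v$,*
$$|\langle\nabla J(x),v\rangle|\le HL_Q\,\mathbb E_{s\sim\rho^x}\|\Phi^x(s)v\|.\tag{4}$$

*Proof* The performance difference identity (Kakade and Langford 2002) gives
$$J(x)-J(x')=H\,\mathbb E_{s\sim\rho^x}\big[Q^{x'}(s,\pi^x(s))-Q^{x'}(s,\pi^{x'}(s))\big],$$
and (3) follows from Assumption 2. For (4), take $x'=x+hv$, divide by $h$, and let $h\downarrow0$ using dominated convergence. □

Both $\rho^x$ and $\Phi^x$ vary with $x$, and the gradients need not lie close to any fixed low-dimensional subspace. However, (1) involves only one unknown direction. The next lemma shows that the part of this direction missed by the sampled Jacobians quickly becomes irrelevant.

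**Lemma 2** *Under Assumptions 1 and 2, let $W_1=\{0\}$. For $j=1,\dots,m$, choose an absolutely continuous distribution $\nu_j$ on $\Omega$, depending on the past. Draw $x_j\sim\nu_j$ and $s_j\sim\rho^{x_j}$, and set*
$$W_{j+1}=W_j+\text{row space of }\Phi^{x_j}(s_j).$$
*Let $P_j$ be the orthogonal projector on $W_j$, and let $\bar g_j=\int\nabla J\,\mathrm d\nu_j$. For every fixed unit vector $v$,*
$$\mathbb E\sum_{j=1}^m|\langle\bar g_j,v-P_jv\rangle|\le L\sqrt m .$$

*Proof* The vectors $\bar g_j$ are well defined by Rademacher's theorem. Put $v_j=v-P_jv$ and $\Phi_j=\Phi^{x_j}(s_j)$. Since $\Phi_jv_{j+1}=0$,
$$\|\Phi_jv_j\|^2\le L_\Phi^2\|v_j-v_{j+1}\|^2=L_\Phi^2\big(\|v_j\|^2-\|v_{j+1}\|^2\big).$$
Thus $\sum_j\|\Phi_jv_j\|^2\le L_\Phi^2$. By (4) and Jensen's inequality,
$$\langle\bar g_j,v_j\rangle^2\le H^2L_Q^2\,\mathbb E\big[\|\Phi_jv_j\|^2\mid\text{past}\big].$$
Hence $\mathbb E\sum_j\langle\bar g_j,v_j\rangle^2\le L^2$, and Cauchy–Schwarz concludes the proof. □

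We next estimate the gradient inside a subspace. For linear policies, the second-moment bound does not depend on the dimension of that subspace.

**Lemma 3** *Under Assumptions 1 and 2, let $W$ be a subspace of dimension $q$ with projector $P$, and let $\sigma>0$. Let $y$ be a random point with a density, such that the closed ball of radius $\sigma\sqrt q$ around $y$ lies in $\Omega$. Independently of $y$, draw $u$ uniformly from the sphere and $u'$ uniformly from the ball of that radius in $W$. Run an episode with parameter $y+u$.*

*(a) The vector $Gu/\sigma^2$ has mean $P\,\mathbb E\nabla J(y+u')$ and second moment at most $B^2q/\sigma^2$.*

*(b) If the policy space is linear, let $\Pi$ be the projector on the span of the rows of $\Phi(s_0)P,\dots,\Phi(s_\tau)P$. Then $G\,\Pi u/\sigma^2$ has the same mean, and second moment at most $B^2d_AH/\sigma^2$.*

*Proof* The case $q=0$ is trivial. For (a), apply the divergence theorem to the Lipschitz restriction of $J$ to $y+W$. It shows that $\sigma^{-2}\mathbb E_u[J(y+u)u]$ is the average, over the ball, of the gradient of this restriction. Since $y+u'$ has a density, that gradient equals $P\nabla J(y+u')$ almost surely. The moment bound follows from $\|u\|^2=\sigma^2q$.

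For (b), condition on $y$ and $\tau$. Let $\Pi_t$ be the projector built from $s_0,\dots,s_t$, with $\Pi_{-1}=0$. We claim that the history through time $t$ determines $\Pi_tu$, and that, given this history, $u-\Pi_tu$ is uniform on a centered sphere in the orthogonal complement of the range of $\Pi_t$ in $W$.

The claim holds at $t=-1$. Given the preceding states and actions, each new state or reward is independent of $u$. The action $\Phi(s_{t+1})(y+u)$ reveals exactly $(\Pi_{t+1}-\Pi_t)u$. A uniform point on a sphere, conditioned on some orthogonal coordinates, is uniform on a sphere in the remaining ones. This proves the claim by induction. In particular $\mathbb E[G(u-\Pi u)]=0$, so the mean is unchanged.

Now let $Z_t=\|u-\Pi_tu\|^2/(q-\operatorname{rank}\Pi_t)$, with $Z_t=0$ at full rank. Each unrevealed coordinate has conditional second moment $Z_t$. Therefore $\mathbb EZ_{t+1}\le\mathbb EZ_t\le Z_{-1}=\sigma^2$. Each step reveals at most $d_A$ coordinates, so
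$$\mathbb E\|(\Pi_{t+1}-\Pi_t)u\|^2\le d_A\sigma^2.$$
Summing these orthogonal increments gives $\mathbb E[\|\Pi u\|^2\mid\tau]\le d_A\sigma^2(\tau+1)$. Finally, $\mathbb E(\tau+1)=H$ and $|G|\le B$. □

## 5 Updating policy parameters

### 5.1 Generating candidate updates

Assume $\epsilon\le L$, and set
$$m=\Big\lceil\frac{324L^2}{\epsilon^2}\Big\rceil,\qquad \alpha=\frac{\epsilon\delta}{64L}.$$
The remaining choices depend on the policy space.

| Policy space | Estimator | $\sigma$ | $K$ |
|---|---|---|---|
| Linear | Lemma 3(b) | $\alpha/\sqrt{d_A}$ | $d_A^2H$ |
| General | Lemma 3(a) | $\alpha/\sqrt{md_A}$ | $d_A^2m^2$ |

On a subspace of dimension at most $md_A$, the estimator has second moment at most $KB^2/\alpha^2$ in both cases. An average over
$$n_1=\big\lceil KB^2/(L\alpha)^2\big\rceil$$
independent episodes therefore has variance at most $L^2$.

**Algorithm 1** (One trial at $\theta$) Set $W_1=\{0\}$ and $w_1=0$. For $j=1,\dots,m$:

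1. Run $n_1$ episodes, each with a fresh parameter
$$\theta+\tfrac\delta2\,t\,w_j+\zeta+u.\tag{5}$$
Here $t$ is uniform on $[0,1]$, $\zeta$ is uniform in the ball of radius $\alpha$ in $\mathbb R^d$, and $u$ is uniform on the sphere of radius $\sigma\sqrt{\dim W_j}$ in $W_j$. Let $\hat g_j$ be the average of the estimates.
2. Let $w_{j+1}$ be the projection of $w_j+\hat g_j/(L\sqrt m)$ on the unit ball.
3. Draw $x_j$ as in (5), but with $u$ uniform in the ball. Run one episode with parameter $x_j$, and let $s_j$ be its last state. Add the rows of $\Phi^{x_j}(s_j)$ to $W_j$ to obtain $W_{j+1}$.

Return the candidates $\theta+\frac\delta2w_j$, for $j=1,\dots,m$.

Since $\sqrt m\le19L/\epsilon$, we have $\|u\|\le19\delta/64$ and $\|\zeta\|\le\delta/64$. Every executed parameter is thus at distance less than $\delta$ from $\theta$.

**Lemma 4** *Under Assumptions 1 and 2, suppose that $\theta\in\Theta_0$ is not $(\delta,\epsilon)$-stationary. With probability at least $1/2$, some candidate has return at least $J(\theta)+3\epsilon\delta/16$.*

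*Proof* Fix $v$ as in (1). Let $\nu_j$ be the conditional law of $x_j$, and put $g_j=P_j\bar g_j$ in the notation of Lemma 2. By Lemma 3, $\hat g_j$ has conditional mean $g_j$ and conditional variance at most $L^2$. In particular $\mathbb E\|\hat g_j\|^2\le2L^2$.

Expanding $\|w_{j+1}-v\|^2$ and telescoping, as in Zinkevich (2003), gives
$$\sum_j\langle\hat g_j,v-w_j\rangle\le X_1:=\frac{L\sqrt m}2+\frac1{2L\sqrt m}\sum_j\|\hat g_j\|^2,$$
with $\mathbb EX_1\le\frac32L\sqrt m$. Define also
$$X_2=\Big|\sum_j\langle g_j-\hat g_j,v-w_j\rangle\Big|,\qquad X_3=\sum_j|\langle\bar g_j,v-P_jv\rangle|.$$
The terms in $X_2$ are martingale differences with second moment at most $4L^2$, so $\mathbb EX_2\le2L\sqrt m$. Lemma 2 gives $\mathbb EX_3\le L\sqrt m$.

Since $\langle\bar g_j,v\rangle\ge\epsilon$, we obtain
$$\sum_j\langle g_j,w_j\rangle\ge m\epsilon-(X_1+X_2+X_3).$$
The subtracted quantity is nonnegative and has mean at most $\frac92L\sqrt m\le m\epsilon/4$. By Markov's inequality, with probability at least $1/2$ some $j$ satisfies $\langle g_j,w_j\rangle\ge\epsilon/2$.

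Fix such a $j$. As $w_j\in W_j$, we have $\langle g_j,w_j\rangle=\langle\bar g_j,w_j\rangle$. Integrating over $t$, with fresh $\zeta$ and $u$ distributed as in step 3, gives
$$\mathbb E\big[J(\theta+\tfrac\delta2w_j+\zeta+u)-J(\theta+\zeta+u)\big]=\tfrac\delta2\langle\bar g_j,w_j\rangle\ge\frac{\epsilon\delta}4.\tag{6}$$

It remains to remove the perturbations. For $y\in\{\theta,\theta+\frac\delta2w_j\}$ we claim that
$$\mathbb E|J(y+\zeta+u)-J(y)|\le2L\alpha=\frac{\epsilon\delta}{32}.\tag{7}$$
For general policies this follows from $\|u\|,\|\zeta\|\le\alpha$. For linear policies, $\mathbb E\,uu^{\mathsf T}\preceq\sigma^2I$, so every state satisfies
$$\mathbb E\|\Phi(s)u\|^2\le\sigma^2d_AL_\Phi^2=\alpha^2L_\Phi^2.$$
Then (7) follows from (3) with $x=y$, because $\rho^y$ does not depend on $u$ or $\zeta$. Combining (6) and (7) proves the lemma. □

### 5.2 Guaranteed improvement and stopping

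Given a failure probability $\beta\in(0,1)$, define
$$U=1+\Big\lfloor\frac{16\Delta}{\epsilon\delta}\Big\rfloor,\qquad k_0=\Big\lceil\log_2\frac{2U}\beta\Big\rceil,\qquad n_2=\Big\lceil\frac{2048B^2}{\epsilon^2\delta^2}\ln\frac{4Uk_0m}\beta\Big\rceil.$$

**Algorithm 2** Start at $\theta=\theta_0$ and repeat:

1. Run a trial at $\theta$, and evaluate each candidate by averaging $G$ over $n_2$ fresh episodes. The first candidate is $\theta$ itself.
2. If the best estimate exceeds that of $\theta$ by at least $\epsilon\delta/8$, accept that candidate as the new $\theta$. Otherwise reject the trial.

Return $\theta$ after $k_0$ consecutive rejections, or after $Uk_0$ trials in total.

**Theorem 1** *Let Assumptions 1 and 2 hold, with $\epsilon\le L$ and $\epsilon\delta\le\Delta\le2B$. With probability at least $1-\beta$:*

*(i) every accepted update increases $J$ by at least $\epsilon\delta/16$;*

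*(ii) every executed policy has return at least $J(\theta)-L\delta$, where $\theta$ is the current parameter;*

*(iii) the returned parameter is $(\delta,\epsilon)$-stationary.*

*The number of episodes is*
$$O\!\left(\frac{d_A^2H\,\Delta B^2L^2}{\delta^3\epsilon^5}\log^2\frac{Um}\beta\right)\quad\text{for linear policies,}$$
$$O\!\left(\frac{d_A^2\,\Delta B^2L^6}{\delta^3\epsilon^9}\log^2\frac{Um}\beta\right)\quad\text{for general policies.}$$
*The implied constants are absolute.*

*Proof* By Hoeffding's inequality and a union bound, all evaluations have error at most $\epsilon\delta/32$, except with probability $\beta/2$. On this event an accepted update gains at least $\epsilon\delta/16$, which is (i). An update moves the parameter by at most $\delta/2$, so the current parameter remains in $\Theta_0$. Lemma 1 then gives (ii).

On the same event there are at most $U$ successive current parameters, each with at most $k_0$ trials. The run therefore ends with $k_0$ consecutive rejections. Moreover, a trial is accepted whenever one of its candidates gains at least $3\epsilon\delta/16$.

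Fix $i\le U$. By Lemma 4, the probability that the $i$-th current parameter lies in $\Theta_0$, is not stationary, and has $k_0$ trials without such a candidate is at most $2^{-k_0}$. Summing over $i$ gives at most $\beta/2$, which proves (iii).

The number of episodes is at most $Uk_0m(n_1+1+n_2)$. Substituting the two values of $K$ gives the bounds. □

The number of parameters and the state space enter Theorem 1 only through the stated constants. The acceptance test does not use $L$, so an incorrect value of $L$ cannot compromise (i). Fixed additive action noise can be regarded as part of the environment. The theorem therefore also covers Gaussian policies with fixed variance that satisfy the two assumptions, with no factor involving the inverse variance.

## 6 Lower bound

We now show that the rate for linear policies cannot be improved. The hard MDP contains about $L^2/\epsilon^2$ independent optimization problems, one per state. Each problem has about $T\approx\Delta/(\epsilon\delta)$ stages, and each stage costs about $B^2/(\epsilon\delta)^2$ samples.

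A standard chain of $T$ stages has a Lipschitz constant about $\sqrt T$ times its guaranteed slope. This would divide the number of available states by $T$ and cancel the benefit of the chain. We instead arrange the stages in a binary tree, which reduces the ratio to $O(\log T)$.

### 6.1 A recursive reward function

Fix integers $n,p\ge1$, and let $C=200$. Starting from $h_0=F_0=0$, define for $1\le j\le n$
$$\ell_j=Cn+\frac{h_{j-1}}n,\qquad h_j=2h_{j-1}+C+2\ell_j,\qquad F_j=F_{j-1}+h_{j-1}+C+\ell_j.$$

A function of level $j$ has blocks $y_1,\dots,y_j\in\mathbb R^p$ as arguments, and has the form
$$f=\varphi-\sum_{i\le j}\|y_i\|.$$
At level $0$ there are no arguments and $f=\varphi=0$.

At level $j\ge1$, take two independent functions $f',f''$ of level $j-1$, with corresponding $\varphi',\varphi''$. Take also an independent uniform unit vector $v\in\mathbb R^p$, called the *key*. Write $x=(y_1,\dots,y_{j-1})$, $y=y_j$ and $z=\ell_jv$. Set
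$$t(y)=3(\ell_j-\|y-z\|)-\|y\|,\qquad \chi(x)=\Big(C-\frac{F_{j-1}-f'(x)}n\Big)_+,$$
and
$$\varphi(x,y)=\max\Big\{\varphi'(x),\ t(y)+\operatorname{clip}\big(n(t(y)-8);\ \varphi'(x)+\chi(x),\ \varphi''(x)+h_{j-1}+C\big)\Big\}.\tag{8}$$
Here $\operatorname{clip}(r;a,b)$ is the point of $[a,b]$ nearest to $r$. Lemma 5(a) shows inductively that this interval is nonempty.

Informally, a learner must first maximize $f'$. This activates $\chi$, which exposes a weak signal pointing toward $z$. Moving to $z$ then replaces $f'$ by a raised copy of $f''$, and the search starts again.

Define the *target* of $f$ recursively as the target of $f''$ followed by the block $z$. The *goal* is the set of points whose blocks are all within distance $20$ of the corresponding blocks of the target. At level $0$, the unique point is in the goal.

A function of level $n$ has $T=2^n-1$ keys. Number them $v_1,\dots,v_T$ by listing recursively the keys of $f'$ (the left subtree), then $v$, then the keys of $f''$ (the right subtree). A point *hits* a key $v$ of level $j$ if $\langle v,y_j\rangle>\|y_j\|/3$, and otherwise *misses* it. The last key has level $1$. Since $\ell_1\ge200$, every point of the goal hits it.

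The next lemma is proved in the Appendices.

**Lemma 5** *Let $f$ have level $j$, with $1\le j\le n$.*

*(a) We have $0\le\varphi\le h_j$ and $f\le F_j$. The function $f$ is $\Lambda$-Lipschitz with $\Lambda=40n$, and $\Lambda\le h_n\le2000\,n2^n$.*

*(b) At any point that misses the last key of $f$, we have $f\le F_j-Cn$.*

*(c) For every point outside the goal, there is a unit direction along which $f$ increases at rate at least $2/5$ throughout the unit ball around that point.*

From now on $f$ has level $n$. Let $f^{[i]}$ be the function obtained by replacing (8) with $\varphi=\varphi'$ at every node whose key has index above $i$. It depends only on $v_1,\dots,v_i$. By the same induction as in Lemma 5(a), it satisfies the same bounds on $\varphi$ and $f$.

**Lemma 6** *If a point misses $v_i$, then $|f^{[i]}-f^{[i-1]}|\le C$ at that point. If it misses all of $v_i,\dots,v_T$, then also $f=f^{[i]}$ there.*

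*Proof* We have $t(y)\le3\langle v,y\rangle-\|y\|$. At a node whose key is missed, $t\le0$, and (8) reduces to
$$\varphi=\varphi'+(t+\chi)_+\in[\varphi',\varphi'+\chi].\tag{9}$$
This does not involve the right subtree. The value at node $i$ is therefore the same for $f$ and $f^{[i]}$, and differs by at most $C$ from its value for $f^{[i-1]}$.

Follow the path from node $i$ to the root. An ancestor $a<i$ has $i$ in its right subtree. Its left subtree is the same in all three functions, and (8) is $1$-Lipschitz in $\varphi''$. Both comparisons are preserved.

An ancestor $a>i$ has $i$ in its left subtree. In $f^{[i]}$ and $f^{[i-1]}$ it passes up the left value unchanged. If $v_i,\dots,v_T$ are missed, it does so in $f$ as well. Indeed, the last key of its left subtree has index $a-1\ge i$, so $\chi=0$ by Lemma 5(b), and (9) applies. □

### 6.2 The cost of reaching the goal

Let $\lambda>0$ satisfy $\lambda h_n\le1/20$. A *noisy query* at $x$ returns a fresh $\pm1$ variable with mean $\max\{\lambda f(x),-1/2\}$. For two $\pm1$ variables with means $\mu,\mu'\in[-1/2,1/2]$, bounding relative entropy by the chi-square divergence gives
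$$\mathrm{KL}\le\tfrac43(\mu-\mu')^2.\tag{10}$$

**Lemma 7** *Let $M=\lceil200^{-4}\lambda^{-2}\rceil$ and $p=\lceil18\ln(200T^2M)\rceil$. A randomized algorithm making at most $TM/2$ noisy queries queries a point of the goal with probability at most $1/40$.*

*Proof* A fixed point hits an independent uniform key with probability at most $e^{-p/18}$, by the standard bound on spherical caps (Ball 1997).

Consider an ideal oracle with a counter $i$, initially $1$. If a query hits $v_i$, the counter increases by one, and the run ends if it exceeds $T$. Using the updated counter, the oracle answers according to $f^{[i]}$ if the query misses $v_i$, and according to $f^{[i-1]}$ otherwise.

When a query is issued, keys beyond the counter have never been consulted. The probability that some query hits such a key is at most $T^2Me^{-p/18}\le1/200$. Outside this event, Lemma 6 lets us couple the ideal and real runs so that they coincide. Querying the goal then requires the counter to pass $T$.

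Call a counter value *quick* if it is left after fewer than $M$ queries issued at that value. Condition on $v_1,\dots,v_{i-1}$ and on the run up to the moment when the counter becomes $i$. The key $v_i$ is still uniform. Freezing the counter at $i$ does not change the time at which a later query first hits $v_i$.

In the frozen run, the next $M-1$ queries depend on at most $M-1$ new answers. By Lemma 6, each answer has mean within $C\lambda$ of the mean given by $f^{[i-1]}$. By (10), the chain rule and Pinsker's inequality, the law of these answers is within total variation distance
$$\sqrt{\tfrac23(M-1)}\;C\lambda\le\frac1{200}$$
of their law under $f^{[i-1]}$. Under that law the queries are independent of $v_i$, and they hit it with probability at most $Me^{-p/18}\le1/200$.

Each value is thus quick with probability at most $1/100$. Passing $T$ within $TM/2$ queries requires at least $T/2$ quick values, which has probability at most $1/50$ by Markov's inequality. Adding $1/200$ proves the lemma. □

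**Theorem 2** *There are absolute constants $c_0,c_1>0$ with the following property. Let $\gamma\in[0,1)$, and let $R,L,\Delta,\delta,\epsilon>0$ satisfy*
$$\epsilon\delta\le c_0\Delta,\qquad \Delta\le\frac B{20},\qquad \epsilon\le\frac{c_0L}{\log(\Delta/\epsilon\delta)}.$$
*There is a linear policy space with $L_\Phi=1$ and $d_A=O(\log^2(B/\epsilon\delta))$, together with a family of Lipschitz MDPs with $L_{\mathcal P}=0$, $L_Q=L/H$ and $\sup J-J(0)\le\Delta$, such that the following holds. Consider any algorithm that chooses actions arbitrarily and observes at most*
$$c_1\,\frac{\Delta B^2L^2}{\delta^3\epsilon^5\,\log^5(\Delta/\epsilon\delta)}$$
*transitions. On some member of the family, it fails with probability at least $4/5$ to return a $(\delta,\epsilon)$-stationary $\hat\theta$ with $J(\hat\theta)\ge J(0)$.*

*Proof* Let $n$ be the largest integer with $51\sqrt{40n}\,\epsilon\delta\cdot2000\,n2^n\le\Delta$, and set
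$$k=\Big\lfloor\Big(\frac L{8\Lambda\epsilon}\Big)^2\Big\rfloor,\qquad \omega=\delta\sqrt{\frac{20\Lambda}k},\qquad \lambda=\frac{L\omega}{B\Lambda}.$$
For small enough $c_0$ we have $n\ge3$ and $k\ge1$. Since rounding changes $k$ by at most a factor of two,
$$35\sqrt\Lambda\,\epsilon\delta\le B\lambda\le51\sqrt\Lambda\,\epsilon\delta.$$
Hence $B\lambda h_n\le\Delta\le B/20$. Choose $M$ and $p$ as in Lemma 7. Then $d_A=np$ has the stated order.

*The MDP.* There are $k$ states. The initial state and every next state are independent and uniform. The parameter is $\theta=(\theta_1,\dots,\theta_k)$, and the policy is $\pi^\theta(s)=\theta_s$. Draw independent functions $f_1,\dots,f_k$ of level $n$. Rewards equal $\pm R$, with mean
$$\mathcal R(s,a)=R\max\{\lambda f_s(a/\omega),-\tfrac12\}.$$
The action values differ from $\mathcal R$ by a constant, so they are Lipschitz in the action with constant $R\lambda\Lambda/\omega=L/H$. Placing distinct states at distance $RH/L$ makes the MDP Lipschitz, with $L_{\mathcal P}=0$. The return is
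$$J(\theta)=\frac Bk\sum_s\max\{\lambda f_s(\theta_s/\omega),-\tfrac12\}.$$
Thus $J(0)\ge0$ and $\sup J\le B\lambda h_n\le\Delta$.

*Few states are solved.* Suppose that the algorithm observes at most $kTM/160$ transitions, and fix a state $s$. By Markov's inequality, it is visited more than $TM/4$ times with probability at most $1/40$. The rewards at $s$ are noisy queries to $f_s$, and everything else can be simulated without $f_s$. Count $\hat\theta_s/\omega$ as one more query, noting that $TM/4+1\le TM/2$.

By Lemma 7, $\hat\theta_s/\omega$ lies in the goal of $f_s$ with probability at most $1/20$. With probability at least $4/5$, this happens for at most $k/4$ states. We work on that event.

*The output is not stationary.* Suppose that $J(\hat\theta)\ge J(0)$. Since $\lambda f_s\le1/20$, at most $k/5$ states satisfy $\lambda f_s(\hat\theta_s/\omega)\le-1/4$. There is therefore a set $S$ of at least $k/2$ states for which $\hat\theta_s/\omega$ is outside the goal and $\lambda f_s(\hat\theta_s/\omega)>-1/4$. Because $\lambda\Lambda\le1/20$, the truncation at $-1/2$ is inactive on the unit balls around these points.

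Let $v$ have as its $s$-th block the direction from Lemma 5(c), divided by $\sqrt{|S|}$, for $s\in S$, and zero otherwise. It is a unit vector. If $\|x-\hat\theta\|<\delta$, at most $\delta^2/\omega^2=k/(20\Lambda)$ blocks of $x$ differ from those of $\hat\theta$ by $\omega$ or more. We use Lemma 5(c) on the other blocks of $S$ and the Lipschitz bound on the exceptional ones. Wherever the gradient exists,
$$\langle\nabla J(x),v\rangle\ge\frac{B\lambda}{k\omega\sqrt{|S|}}\Big(\frac25|S|-2\Lambda\frac k{20\Lambda}\Big)\ge\frac{L\sqrt{|S|}}{5\Lambda k}\ge\frac{L}{5\sqrt2\,\Lambda\sqrt k}>\epsilon .$$
By (1), $\hat\theta$ is not stationary. The failure probability is at least $4/5$ on average over the keys, and hence for some choice of them.

Finally, up to absolute constants,
$$k\gtrsim\frac{L^2}{n^2\epsilon^2},\qquad T\gtrsim\frac{\Delta}{n^{3/2}\epsilon\delta},\qquad M\gtrsim\frac{B^2}{n\epsilon^2\delta^2}.$$
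Multiplying these bounds and using $n\le\log_2(\Delta/\epsilon\delta)$ concludes the proof. □

An episode contains $H$ transitions on average. For linear policies, Theorems 1 and 2 therefore differ by a factor $d_A^2H^2$ and logarithms. For a fixed discount factor and the polylogarithmic action dimension of Theorem 2, the minimax sample complexity in its parameter range, with no restriction on $d$, is
$$\tilde\Theta\!\left(\frac{\Delta B^2L^2}{\delta^3\epsilon^5}\right).$$

## 7 Conclusions

Smoothness of the environment is not needed to optimize a deterministic policy at a sample cost independent of its number of parameters. With bounded rewards and a bounded policy Jacobian, Lipschitz action values suffice, and every accepted update can be guaranteed to improve the return with high probability. For linear policies, the resulting dependence on $\delta$ and $\epsilon$ is optimal up to logarithms.

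The guarantee is local, and exploratory policies may lose up to $L\delta$ relative to the current one. For nonlinear policies, a factor $(L/\epsilon)^4$ separates the upper and lower bounds. We have not determined the optimal dependence on the horizon or on the action dimension. Our results also do not cover expansive systems in which Assumption 2 fails.

## Appendices

### Proof of Proposition 1

Take $\gamma=1/2$ and $\pi^\theta\equiv\theta$. The state space is $\mathbb R$ together with an initial state $\circ$, at distance $1+|s|$ from each real $s$. The next state equals the action. Thus $L_{\mathcal P}=1$ and $L_{\pi^\theta}=0$, and (2) holds.

With $b(x)=x^2e^{-x^2}$, set $\mathcal R(\circ,a)=\sin a$ and
$$\mathcal R(s,a)=\sin a+1024\sum_{j\ge0}4^{-j}\,b\big(4^j(a-s)\big)\cos\frac{4^j(a+s)}2 .$$
This reward is bounded. It is Lipschitz because $\sum_j(b+|b'|)(4^jx)$ is bounded in $x$. Since $b(0)=0$, we have $J(\theta)=2\sin\theta$.

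Under the Gaussian policy, after the first step, $a-s\sim\mathcal N(0,2\sigma^2)$ and $(a+s)/2\sim\mathcal N(\theta,\sigma^2/2)$ are independent. Gaussian integration gives
$$J_\sigma'(\theta)=2e^{-\sigma^2/2}\cos\theta-1024\sum_{j\ge0}c(4^j\sigma)\sin(4^j\theta),\qquad c(r)=\frac{2r^2e^{-r^2/4}}{(1+4r^2)^{3/2}} .$$

Choose $j$ with $r=4^j\sigma\in(1/16,1/4]$. Then $c(r)\ge1.4r^2$ and $\sum_{i<j}c(4^i\sigma)\le2r^2/15$. Average $J_\sigma'$ against the nonnegative weight $1+\sin(4^j\theta)$ over any interval of length $2\pi4^{-j}<101\sigma$. Higher frequencies contribute zero, so the average is at most
$$2-512\cdot1.4\,r^2+\tfrac{2048}{15}r^2<2-580r^2<0.$$
The weight $1-\sin(4^j\theta)$ gives a positive average in the same way. Hence $J_\sigma'$ takes both signs in the interval. As $J_\sigma$ is smooth, its gradient flow cannot cross a zero of $J_\sigma'$. □

### Proof of Proposition 2

The state space is the unit sphere of $\mathbb R^d$, and the state never changes. The initial state is an unknown vector $v$, the same in every episode. Let $\pi^\theta(s)=\langle s,\theta\rangle$. Rewards equal $\pm1$, with mean $\max\{-|a-\frac12|/4,-\frac12\}$.

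If $\|\theta\|\le1$ and $\langle v,\theta\rangle\le1/4$, then $\nabla J=Hv/4$ throughout the open $\delta$-ball around $\theta$. A successful output must therefore satisfy $\langle v,\hat\theta\rangle>1/4$.

Draw $v$ uniformly, and compare with the experiment in which every reward has mean $-1/8$. In that experiment all parameters are independent of $v$, so $\mathbb E\langle v,\theta\rangle^2\le1/d$ for each of them. The output satisfies $\langle v,\hat\theta\rangle>1/4$ with probability at most $16/d$. By (10) and the chain rule, the relative entropy of this experiment with respect to the real one is at most $N/(12d)$. Pinsker's inequality gives the bound on average over $v$, and hence for some $v$. □

### Proof of Lemma 5

The function $t$ is $4$-Lipschitz, with $t(0)=0$. Writing $r=\|y-z\|$, the triangle inequality gives
$$2\ell_j-4r\le t(y)\le2\ell_j,\qquad \ell_j-5r\le t(y)-\|y\|\le\ell_j.\tag{11}$$

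*(a)* By induction, $0\le\chi\le C$ and $0\le\varphi',\varphi''\le h_{j-1}$. The interval in (8) is therefore nonempty, and $0\le\varphi\le h_j$. Moreover, (11) gives
$$f(x,y)\le\max\{f'(x),\ f''(x)+F_j-F_{j-1}\}\le F_j.\tag{12}$$

Let $\Lambda_j$ bound the Lipschitz constants at level $j$. Up to additive constants, $f$ is built by maxima and minima from the four functions
$$f'-\|y\|,\qquad f'+\chi+t-\|y\|,\qquad f''+t-\|y\|,\qquad (n+1)t-\sum_{i\le j}\|y_i\|.$$
We may thus take $\Lambda_j=\max\{(1+1/n)\Lambda_{j-1}+5,\,10n\}$. By induction,
$$\Lambda_j\le15n(1+1/n)^j-5n\le40n.$$
Finally, $h_j=(2+2/n)h_{j-1}+C(1+2n)$, which gives $400n\le h_n\le600e\,n2^n\le2000\,n2^n$.

*(b)* At level $1$, a missed key gives $t\le3\langle v,y\rangle-\|y\|\le0$. Then $f\le(t+C)_+\le C=F_1-Cn$. At higher levels, the last key is the last key of $f''$. The claim follows from (12) and $F_j-F_{j-1}\ge Cn$.

*(c)* First suppose that $\|y-z\|\le21$. By (11), $t\ge0$ and
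$$n(t-8)\ge2n\ell_j-92n\ge2h_{j-1}+C.$$
The clip in (8) takes its upper value, and
$$f(x,y)=f''(x)+h_{j-1}+C+t(y)-\|y\|.\tag{13}$$
By (11), (13) and induction,
$$F_j-f\le105j\quad\text{when every block is within distance 21 of the target.}\tag{14}$$

We now argue by induction on $j$, the statement being vacuous at level $0$. Let $(x,y)$ be outside the goal, and let $\mathcal B$ be the unit ball around it. When $y\ne z$, put $e=(z-y)/\|z-y\|$. We will use the fact that moving a vector of norm at least $20$ by at most $1$ changes its normalization by at most $0.1$.

*Case 1: $\|y-z\|\le20$.* Then $x$ is outside the goal of $f''$, and (13) holds on $\mathcal B$. The direction given for $f''$ at $x$ works for $f$.

*Case 2: $\|y-z\|>20$, and the second argument of the maximum in (8) is strictly larger throughout $\mathcal B$.* Move $y$ along $e$. On $\mathcal B$, the distance to $z$ decreases at rate at least $0.9$. Hence $t$ increases at rate at least $1.7$, and the clip does not decrease. So $f$ increases at rate at least $0.7$.

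*Case 3: $\|y-z\|>20$, and the first argument attains the maximum at some point of $\mathcal B$.* At that point $t+\chi\le0$. Therefore $t\le8$ on $\mathcal B$, the clip takes its lower value there, and
$$f=f'-\|y\|+(t+\chi)_+\quad\text{on }\mathcal B.\tag{15}$$
If $x$ is outside the goal of $f'$, use the direction given for $f'$. Since $\chi$ is a nondecreasing function of $f'$, the right side of (15) increases at least as fast as $f'$.

If $x$ is in the goal of $f'$, then (14) gives $\chi\ge95$ on $\mathcal B$. Thus $t\le-95$ somewhere in $\mathcal B$, and $t(y)\le-91$ at its center. Since $|t(y)|\le4\|y\|$, we have $\|y\|>20$. Also, $t(y)\le0$ implies
$$\langle e,y\rangle=\langle e,z\rangle-\|z-y\|\le\ell_j-\|z-y\|\le\|y\|/3.$$
Let $\hat y=y/\|y\|$ and $w=(e-\hat y)/\|e-\hat y\|$. Then
$$\langle w,e\rangle=\langle w,-\hat y\rangle=\sqrt{\frac{1-\langle e,\hat y\rangle}2}\ge\frac1{\sqrt3}.$$
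Along $w$, both $\|y\|$ and $\|y-z\|$ decrease at rate at least $1/\sqrt3-0.1>2/5$ throughout $\mathcal B$. Hence $t$ increases, and (15) increases at rate at least $2/5$. □
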